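# Multi-Step Kernel Prediction by Residual Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel model of a dynamical system is usually fitted one step ahead and then iterated. The data do not determine the model away from the recorded trajectories, so forecast errors can grow exponentially even when the system is stable. We give a polynomial-time on-line algorithm whose errors grow only at the rate of the system.

We assume a smooth kernel and a recorded state, such as a delay vector, in the unit ball of $\mathbb R^d$. Suppose that some unknown map of kernel norm at most $R$ has one-step error at most $\eta$ on the recorded trajectories, and that its $h$-fold Jacobian products along them are bounded by $K\rho^h$, with $\rho\ge1/2$. Given these bounds, and for $\eta$ below an explicit threshold, the algorithm forecasts every horizon $h$ to within $16K(1+\rho+\dots+\rho^{h-1})\eta$ on all but $O((d+R^2)\eta^{-2}\log(R/\eta))$ trajectories of any sequence. This count does not depend on the length of the trajectories or on the dimension of the feature space. Already for scalar states it is optimal up to the logarithm.

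The forecaster is an extended Kalman filter driven by a learned version of the approximate linear dependence residual of kernel RLS. We also give examples, covered by the theorem, on which one-step least squares, least squares on fed-back predictions, and direct kernel regression fail.

**Keywords:** on-line learning, kernel methods, time series prediction, system identification, Kalman filtering, stability

## 1 Introduction

The kernel recursive least squares (KRLS) algorithm of Engel, Mannor and Meir [5] learns a non-linear one-step predictor in real time. Its most demanding application in [5] is to forecast hundreds of steps ahead by feeding predictions back as inputs. For the Santa Fe laser series, one-step training did not suffice, and the authors retrained on the predictor's own outputs to stabilize the iteration. They gave no guarantee for this scheme. We ask whether multi-step prediction can be made provably as easy as one-step regression.

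We consider a sequence of *episodes*, each a trajectory of length $H$,

$$(x_0,u_0),\ (x_1,u_1),\ \dots,\ (x_{H-1},u_{H-1}),\ x_H .$$

The states $x_j$ lie in the closed unit ball $B\subset\mathbb R^d$, and the inputs $u_j$ lie in an arbitrary set $\mathcal U$. The learner receives $x_0$ and the inputs, and issues forecasts $p_1,\dots,p_H$. Only then are $x_1,\dots,x_H$ revealed. For a time series, the states are delay vectors, the episodes are consecutive blocks, and $\mathcal U$ is a single point. No statistical assumption is made on the episodes.

Call a map $f:B\times\mathcal U\to\mathbb R^d$ *$(K,\rho)$-regular* on an episode if its Jacobians $A_j=D_xf(x_j,u_j)$ satisfy

$$\|A_{h-1}\cdots A_j\|\le K\rho^{h-j},\qquad 0\le j<h\le H. \tag{1.1}$$

Stable, neutral and chaotic systems correspond to $\rho<1$, $\rho=1$ and $\rho>1$. Single steps may expand even when $\rho<1$. Under (1.1), one-step errors of size $\eta$ accumulate, to first order, to at most $G_h\eta$, where

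$$G_h=Ks_h,\qquad s_h=1+\rho+\dots+\rho^{h-1},\qquad s_0=0 .$$

This is the accuracy one could promise if $f$ were known.

A regression estimate $\hat f$ need not inherit (1.1). When the data occupy a thin set, as delay vectors do, they say little about derivatives transverse to that set. The standard bound for the iterates of $\hat f$ therefore contains $\mathrm{Lip}(\hat f)^h$ [8, 19], and the learned system can have spurious Lyapunov exponents [1, 14]. Adding (1.1) as a constraint on the fit gives an NP-hard problem (Section 5.2).

Our main result attains the accuracy $16G_h\eta$ without finding a regular map. Throughout, $K,R\ge1$ and $\rho\ge1/2$. A smaller $\rho$ may be replaced by $1/2$, which at most doubles $G_h$. Put

$$\tau=\sum_{j=0}^{H-1}\min(\rho,1/\rho)^j,\qquad E=K\tau G_H .$$

We work in the small-error regime

$$RE\eta\le \frac1{2000}. \tag{1.2}$$

Suppose that the kernel satisfies the smoothness condition (2.4) below, and that some $f$ of norm at most $R$ is $(K,\rho)$-regular with one-step error at most $\eta$ on every episode. We show that a polynomial-time algorithm, given $R,K,\rho,\eta$, achieves

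$$\|p_h-x_h\|\le16\,G_h\,\eta\qquad\text{for all }h\le H \tag{1.3}$$

on all but $4(d+R^2)\eta^{-2}\log(8R^2/\eta^2)$ episodes. Theorem 4.1 also covers sequences for which no such $f$ exists.

For $\rho<1$, condition (1.2) holds uniformly in $H$ once $\eta$ is small. For $\rho=1$ it asks for $\eta$ of order $H^{-2}$. For fixed $R$, $K$ and $\rho>1$ it holds until $G_H\eta$ reaches a small constant, which is a bounded number of steps before the bound (1.3) becomes vacuous.

The idea is that two models which both fit the data differ by a function that nearly vanishes on the data. Whatever stabilizing feedback $f$ has and $\hat f$ lacks is therefore driven by a signal that is close to zero on true trajectories. The approximate linear dependence (ALD) residual of KRLS dominates all such signals. We treat the residual as a measurement whose observed value is zero, and let a Kalman filter compute the feedback.

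## 2 Residual Filtering

Section 2.1 defines the forecaster, and Section 2.2 gives three conditions under which it succeeds. Section 2.3 verifies them for the ALD residual. Section 2.4 discusses earlier work.

### 2.1 The Filtering Procedure

Let $k$ be a kernel on $B\times\mathcal U$ with feature map $\phi$ into a real Hilbert space $\mathcal H$. Writing $D$ for the derivative in $x$, we assume throughout that

$$\|\phi(x,u)\|\le1,\qquad\|D\phi(x,u)\|\le1,\qquad\|D\phi(x,u)-D\phi(x',u)\|\le\|x-x'\|. \tag{2.4}$$

After multiplication by a constant, this holds for Gaussian kernels, for polynomial kernels with bounded inputs, and for Matérn kernels of smoothness greater than 2. A *model* is a map $f=F\phi$ with $F:\mathcal H\to\mathbb R^d$ linear. Its norm $\|f\|$ is the least Hilbert–Schmidt norm of such an $F$.

The forecaster is specified by a bounded positive semi-definite operator $W$ on $\mathbb R^d\oplus\mathcal H$. We write $\|\xi\|_W^2=\langle\xi,W\xi\rangle$, and regard $\|(z',\phi(z,u))\|_W^2$ as the cost of a transition from $z$ to $z'$ under input $u$. A model defines one such operator,

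$$W_f=L^*L,\qquad L(a,\xi)=a-F\xi,$$

whose cost is the squared one-step error. If $\|f\|\le R$, then

$$\|W_f\|\le1+R^2\le2R^2,\qquad \operatorname{tr}W_f\le d+R^2. \tag{2.5}$$

We use the weights

$$c_j=1+\frac{s_j^2}{\tau s_H}=1+\frac{G_j^2}{E},\qquad \omega_{hj}=\frac{\rho^{h-1-j}}{c_j},\qquad 0\le j<h\le H,$$

which depend only on $\rho$ and $H$. Set $p_0=x_0$. Given $p_0,\dots,p_{h-1}$, minimize over $z_1,\dots,z_h\in\mathbb R^d$, with $z_0=x_0$, the convex quadratic

$$J_h(z)=\sum_{j<h}\omega_{hj}\,\Big\|\Big(z_{j+1},\ \phi(p_j,u_j)+D\phi(p_j,u_j)(z_j-p_j)\Big)\Big\|_W^2 . \tag{2.6}$$

The forecast $p_h$ is the projection onto $B$ of the last component $z_h$ of any minimizer. We call this procedure the *residual filter*.

The computation is recursive. Let $U_h(z_h)$ be the minimum of $J_h$ over the earlier components. It is a quadratic on $\mathbb R^d$, and

$$U_{h+1}(z')=\min_z\Big\{\rho\,U_h(z)+c_h^{-1}\big\|\big(z',\ \phi(p_h,u_h)+D\phi(p_h,u_h)(z-p_h)\big)\big\|_W^2\Big\}.$$

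This is the least-squares form of the extended Kalman filter [2]. Each step needs the $W$-inner products of $2d+1$ vectors and $O(d^3)$ further operations.

### 2.2 Properties of the Filter

Fix an episode. For a perturbation $v=(v_1,\dots,v_h)$, with $v_0=0$, define

$$\Phi_j=\big(x_{j+1},\phi(x_j,u_j)\big),\qquad \psi_j(v)=\big(v_{j+1},D\phi(x_j,u_j)v_j\big),$$

and the quadratic forms

$$Q_h^W(v)=\sum_{j<h}\omega_{hj}\|\psi_j(v)\|_W^2,\qquad V_h(v)=\sum_{j<h}\rho^{h-1-j}\|v_{j+1}\|^2,$$

$$N_h(v)=\frac{\|v_h\|^2}{4K^2s_h}+\frac{V_h(v)}{16E}.$$

Since $v_0=0$ and $\rho\ge1/2$,

$$\sum_{j<h}\rho^{h-1-j}\|v_j\|^2\le2V_h(v). \tag{2.7}$$

We say that $W$ *passes* the episode if the following three tests hold.

- **(T1)** $\|W\|\le8R^2$.
- **(T2)** $\|\Phi_j\|_W\le2\eta$ for all $j<H$.
- **(T3)** $N_h(v)\le4Q_h^W(v)$ for all $1\le h\le H$ and all $v$.

Test (T2) says that the recorded trajectory is cheap. Test (T3) says that small departures from it are expensive. Each test is a family of linear inequalities in $W$, and each can be checked once the episode has been revealed.

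**Theorem 2.1.** *Assume (1.2). If $W$ passes an episode, then the residual filter satisfies (1.3) on that episode.*

**Proof** We use induction on $h$. Suppose that $\|p_j-x_j\|\le r_j:=16G_j\eta$ for all $j<h$, which is true for $j=0$. Note that

$$r_j^2=256\,\eta^2E\,(c_j-1).$$

First evaluate (2.6) at the recorded trajectory $x$. By (2.4), the vector in the $j$-th term differs from $\Phi_j$ by at most $r_j^2/2$. By (T1), (T2) and (1.2), its $W$-norm is at most

$$2\eta+\sqrt8\,R\cdot128\,\eta^2E\,(c_j-1)\le2\eta c_j .$$

We also have

$$\sum_{j<h}\rho^{h-1-j}c_j\le2s_h. \tag{2.8}$$

Indeed, if $\rho\le1$, then $\tau=s_H$ and $c_j\le2$. If $\rho>1$, then $\rho^{h-1-j}s_j\le s_h$, and (2.8) follows from

$$\sum_{j=1}^Hs_j\le\sum_{j=1}^H\rho^{j-H}s_H=\tau s_H. \tag{2.9}$$

Consequently $J_h(x)\le4\eta^2\sum_{j<h}\rho^{h-1-j}c_j\le8\eta^2s_h$.

Let $z$ minimize $J_h$, and put $v=x-z$. Let $\tilde Q$ be the form $Q_h^W$ with $D\phi(p_j,u_j)$ in place of $D\phi(x_j,u_j)$. This is the quadratic part of $J_h$, so $J_h(x)=J_h(z)+\tilde Q(v)$. Hence $\tilde Q(v)\le8\eta^2s_h$.

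Write $Q=Q_h^W(v)$. By the triangle inequality, (T1) and (2.4), we have $\sqrt Q\le\tilde Q(v)^{1/2}+\Delta$, where

$$\Delta^2=8R^2\sum_{j<h}\omega_{hj}r_j^2\|v_j\|^2\le8R^2\cdot256\,\eta^2E\cdot2V_h(v)\le(512\,RE\eta)^2\,Q .$$

Here we used (2.7), and then $V_h(v)\le64EQ$, which follows from (T3). By (1.2), $\Delta\le0.256\sqrt Q$. Therefore $\sqrt Q\le\eta\sqrt{8s_h}/0.744$. Applying (T3) once more gives

$$\|x_h-z_h\|\le4K\sqrt{s_hQ}\le\frac{4\sqrt8}{0.744}\,Ks_h\eta<16G_h\eta .$$

Projection onto $B$ does not increase the distance to $x_h$. ∎

The next lemma turns the non-convex condition (1.1) into an inequality of the kind used in (T3).

**Lemma 2.2.** *If $f$ is $(K,\rho)$-regular on an episode, then $N_h(v)\le Q_h^{W_f}(v)$ for all $1\le h\le H$ and all $v$.*

**Proof** Put $w_j=v_{j+1}-A_jv_j=L\psi_j(v)$, and for $m\le h$ put $Q_m=\sum_{j<m}\omega_{mj}\|w_j\|^2$. Then $Q_h=Q_h^{W_f}(v)$. Solving the recursion for $v$ and using (1.1),

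$$\|v_m\|\le K\sum_{j<m}\rho^{m-1-j}\|w_j\|. \tag{2.10}$$

The Cauchy–Schwarz inequality and (2.8) give

$$\|v_m\|^2\le2K^2s_mQ_m. \tag{2.11}$$

So the first term of $N_h(v)$ is at most $Q_h/2$. It remains to show that $V_h(v)\le8EQ_h$.

Suppose that $\rho>1$. Since $\rho^{h-m}Q_m\le Q_h$, inequalities (2.11) and (2.9) give

$$V_h(v)=\sum_{m=1}^h\rho^{h-m}\|v_m\|^2\le2K^2\tau s_HQ_h=2EQ_h .$$

Suppose that $\rho\le1$, and put $a_i=\rho^{(h-1-i)/2}\|w_i\|$. Then $\sum_ia_i^2\le2Q_h$, because $c_i\le2$. By (2.10),

$$\rho^{(h-1-j)/2}\|v_{j+1}\|\le K\sum_{i\le j}\rho^{(j-i)/2}a_i .$$

Moreover $\sum_{i<h}\rho^{i/2}\le\sum_{i<h}\rho^{\lfloor i/2\rfloor}\le2s_h$. Young's convolution inequality now gives $V_h(v)\le4K^2s_h^2\cdot2Q_h\le8EQ_h$. ∎

### 2.3 The ALD Residual as a Measurement

For noise-free data, a suitable $W$ can be built from quantities that KRLS already maintains. Let $P$ be the orthogonal projection onto the span of the dictionary's feature vectors. The ALD residual is

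$$\delta(x,u)=\|(I-P)\phi(x,u)\|^2,$$

and a pair is admitted to the dictionary when its residual exceeds a threshold $\nu$ [5]. We apply this rule to the pairs $(x_j,u_j)$ after each episode. Let $\hat f=\hat F\phi$ be the minimum-norm interpolant of the dictionary's transitions, and define $W$ by

$$\|(a,\xi)\|_W^2=\|a-\hat F\xi\|^2+R^2\|(I-P)\xi\|^2. \tag{2.12}$$

The cost of a transition is then $\|z'-\hat f(z,u)\|^2+R^2\delta(z,u)$. Thus the residual filter is a Kalman filter with dynamics $\hat f$ and the fictitious measurement $(I-P)\phi=0$.

**Theorem 2.3.** *Let $\eta=R\sqrt\nu$, and consider an episode that adds nothing to the dictionary. Suppose that some $f$ with $\|f\|\le R$ reproduces exactly both the dictionary's transitions and this episode. If $f$ is $(K,\rho)$-regular on the episode and (1.2) holds, then the residual filter with (2.12) satisfies (1.3).*

**Proof** We have $\hat F=FP$. Hence $\|W\|\le1+2R^2$, which gives (T1).

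Every pair in the episode has residual at most $\nu$, and $x_{j+1}-\hat f(x_j,u_j)=F(I-P)\phi(x_j,u_j)$. So $\|\Phi_j\|_W^2\le2R^2\nu$, which gives (T2).

Finally, $\|a-F\xi\|\le\|a-\hat F\xi\|+R\|(I-P)\xi\|$, so $W_f\preceq2W$. Lemma 2.2 gives (T3), and Theorem 2.1 applies. ∎

Here the filter does not use $K$, so both $K$ and $f$ may vary between episodes. The number of episodes that enlarge the dictionary is at most its final size. This size is finite for a continuous kernel on a compact subset of a Banach space [5, Theorem 2.1], but it can be exponential in the dimension. Sections 3 and 4 remove this dependence by learning $W$.

### 2.4 Comparison to Other Stabilization Schemes

Training on fed-back predictions was proposed in [5, Section 5.2.2]. Venkatraman, Hebert and Bagnell [19] analyze a closely related method. Their benchmark is the best one-step loss on the synthetic data, which need not be small even when the true system is stable and belongs to the class. Section 5.2 gives an example in which such training fails.

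The closest convex approach that we know is due to Tobenkin, Manchester and Megretski [17]. They search jointly for an implicit model and a contraction certificate, and bound its simulation error. The certificate must be representable in the chosen parametrization. We assume nothing about a Lyapunov function or contraction metric, because the filter computes a metric along each forecast.

Other guarantees use additional information. Ross and Bagnell [13] collect new data from the system, and TaSIL [12] uses derivatives of the target. For the related problem of imitation learning, Simchowitz, Pfrommer and Jadbabaie [15] prove that smooth deterministic imitators can suffer exponential error growth on stable systems. Error bounds for kernel interpolation in delay coordinates appear in [6].

Steering a trajectory back toward the data is an existing idea. It has been implemented with Gaussian process variances [7] and with diffusion models [11]. The proof of Theorem 2.1 follows the pattern of local convergence arguments for the extended Kalman filter, such as [16].

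The update in Section 3 is the matrix exponentiated gradient, or matrix Winnow, rule [18, 20]. Kernel forms of such updates go back to [10], and learning a cost on sequences from violated inequalities is familiar from the structured perceptron [4].

What is new here is the reduction of multi-step accuracy to the linear tests (T1)–(T3), and the resulting guarantee. To our knowledge, no earlier polynomial-time method attains the growth rate (1.1) for general smooth kernel models from passively recorded trajectories.

## 3 The Learning Algorithm

The ALD residual penalizes every direction in feature space that has not yet been seen. Stability needs far less, as the trace bound (2.5) shows. We therefore start from a nearly zero operator and increase it only where (T3) requires.

Put $\alpha=\eta^2/2$ and $\theta=\eta^2/4$. The algorithm keeps a self-adjoint operator $S$ of finite rank, initially zero, and forecasts with $W=\theta e^S$. After each episode it checks the three tests in order. If one fails, it makes a single update, for the first failed test. We write $\langle W,Y\rangle=\operatorname{tr}(WY)$.

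**Case 1** Test (T1) fails. Take a unit eigenvector $q$ of $W$ with eigenvalue above $8R^2$, and set

$$Y=\frac{qq^*}{2R^2},\qquad S\leftarrow S-\alpha Y .$$

**Case 2** Test (T2) fails at step $j$. Set

$$Y=\frac{\Phi_j\Phi_j^*}{\eta^2},\qquad S\leftarrow S-\alpha Y .$$

**Case 3** Test (T3) fails for $h$ and $v$. Set

$$Y=\frac1{N_h(v)}\sum_{j<h}\omega_{hj}\,\psi_j(v)\psi_j(v)^*,\qquad S\leftarrow S+\alpha Y .$$

Case 3 plays the role of training on fed-back predictions. The vector $v$ is a pattern of forecast errors that the current filter opposes too weakly, and the update raises its cost.

In Cases 1 and 2 we have $\langle W,Y\rangle>4$, and in Case 3 we have $\langle W,Y\rangle<1/4$. In every case,

$$0\preceq\alpha Y\preceq I. \tag{3.13}$$

This is immediate in Case 1, and in Case 2 it follows from $\|\Phi_j\|^2\le2$. In Case 3, (2.4) and (2.7) give $\operatorname{tr}Y\le3V_h(v)/N_h(v)\le48E$, and $48E\alpha\le1$ by (1.2).

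**Table 1:** The learning algorithm.

```
Parameters: R, K, rho, eta, H
Initialize: S = 0
for each episode
  1. Set W = theta * exp(S)
  2. Forecast p_1, ..., p_H with the residual filter (2.6)
  3. Receive x_1, ..., x_H
  4. if      (T1) fails:  S = S - alpha * Y     (Case 1)
     else if (T2) fails:  S = S - alpha * Y     (Case 2)
     else if (T3) fails:  S = S + alpha * Y     (Case 3)
```

The feature map is never needed explicitly. After $M$ updates, the range of $S$ lies in the span of at most $HM$ stored vectors of the form $\Phi_j$ or $\psi_j(v)$. Case 1 stores nothing new, since $q$ already lies in the range of $S$. All inner products that occur are given by $k$, its first derivatives, and its mixed second derivatives in the two state arguments.

The operator $W$ equals $\theta I$ on the orthogonal complement of the stored span. On the span it is found from an eigendecomposition of order at most $HM$. Test (T3) consists of $H$ symmetric eigenvalue problems of order at most $Hd$.

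The time per episode and the memory are therefore polynomial in $d$, $H$ and $M$. Here we count real arithmetic operations, exponentials, and evaluations of the kernel and its derivatives. A symmetric eigendecomposition is charged its usual cubic cost.

## 4 A Mistake Bound

We measure how far a model is from being accurate and regular on an episode by

$$\ell(f)=\mathbf 1\{f\text{ is not }(K,\rho)\text{-regular}\}+\Big(\eta^{-2}\max_{j<H}\|x_{j+1}-f(x_j,u_j)\|^2-1\Big)_+ .$$

We write $\ell_t(f)$ for its value on episode $t$.

**Theorem 4.1.** *Assume (1.2) and (2.4). On any sequence of $n$ episodes, the number $M$ of updates made by the algorithm of Table 1 satisfies*

$$M\le M_0+2\inf_{\|f\|\le R}\sum_{t=1}^n\ell_t(f),\qquad M_0=\frac{4(d+R^2)}{\eta^2}\log\frac{8R^2}{\eta^2}. \tag{4.14}$$

*On every episode without an update, $\|p_h-x_h\|\le16G_h\eta$ for all $h\le H$. If the infimum in (4.14) is zero, the memory and the time per episode are polynomial in $d,H,R,1/\eta$, independently of $n$.*

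**Proof** The second claim is Theorem 2.1, and the third follows from (4.14) and Section 3. To prove (4.14), fix $f$ with $\|f\|\le R$ and define

$$\Psi(S)=\theta\operatorname{tr}(e^S-I),\qquad\Omega(S)=\langle W_f,S\rangle-\Psi(S).$$

Both are finite because $S$ has finite rank, and both start at zero.

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$ for symmetric matrices (see [18]). We apply it on a finite-dimensional subspace containing the ranges of $S$ and $Y$. On $[0,1]$ we have $e^{-s}\le1-s/2$ and $e^s\le1+2s$. With (3.13), this gives

$$\Psi(S-\alpha Y)-\Psi(S)\le-\frac\alpha2\langle W,Y\rangle,\qquad\Psi(S+\alpha Y)-\Psi(S)\le2\alpha\langle W,Y\rangle .$$

In Cases 1 and 2, $\Psi$ therefore falls by at least $2\alpha$. In these cases $\langle W_f,Y\rangle\le1+\ell_t(f)$, by (2.5) and by the definition of $\ell_t$ respectively. So $\Omega$ changes by at least $\alpha(1-\ell_t(f))$.

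In Case 3, $\Psi$ rises by at most $\alpha/2$. The quantity $\langle W_f,Y\rangle=Q_h^{W_f}(v)/N_h(v)$ is non-negative, and by Lemma 2.2 it is at least 1 if $f$ is regular. So $\Omega$ changes by at least $\alpha(\tfrac12-\ell_t(f))$.

Let $M_-$ count the updates in Cases 1 and 2, and let $M_+$ count those in Case 3. The final operator satisfies

$$\Omega(S)\ge\alpha\Big(M_-+\frac{M_+}2-\sum_t\ell_t(f)\Big). \tag{4.15}$$

For an upper bound, let $\lambda_i$ be the non-zero eigenvalues of $S$, with orthonormal eigenvectors $q_i$. Put $\beta_i=\langle q_i,W_fq_i\rangle$. By (2.5), $0\le\beta_i\le2R^2$ and $\sum_i\beta_i\le d+R^2$. We have

$$\Omega(S)=\sum_i\big[\beta_i\lambda_i-\theta(e^{\lambda_i}-1)\big].$$

Only $M_-$ operators were subtracted from $S$, each of rank one. So at most $M_-$ eigenvalues are negative, and each of them contributes at most $\theta$.

A term with $\lambda_i>0$ is non-positive if $\beta_i\le\theta$. Otherwise, maximizing over $\lambda_i$ bounds it by $\beta_i\log(\beta_i/\theta)$. Hence

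$$\Omega(S)\le(d+R^2)\log\frac{2R^2}\theta+\theta M_- .$$

Combining this with (4.15), and using $\theta=\alpha/2=\eta^2/4$, gives (4.14). ∎

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let the episodes be IID, and draw $W$ uniformly from the operators used in the first $n$ of them. The probability that (1.3) fails on a fresh episode is at most*

$$\frac{M_0}n+2\inf_{\|f\|\le R}\mathbf E\,\ell(f).$$

**Proof** The operator used in episode $t$ is independent of that episode. The failure probability is therefore at most $\mathbf EM/n$. Now take expectations in (4.14). ∎

Suppose, for example, that the episodes are exact trajectories of a regular model with $\|f\|\le R$. Accuracy $\varepsilon$ at every horizon is obtained by taking

$$\eta=\min\Big\{\frac{\varepsilon}{16G_H},\ \frac1{2000RE}\Big\}.$$

The number of episodes needed is then bounded independently of $H$ when $\rho<1$, and is polynomial in $H$ when $\rho=1$.

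For scalar states, Theorem 4.1 cannot be improved by more than a constant and the logarithm, even with unlimited computation.

**Proposition 4.3.** *There is a kernel satisfying (2.4) with the following property. Let $d=K=1$, let $R\ge2\rho$, assume (1.2), and fix $1\le h\le H$. For every randomized forecaster there are exact trajectories of a $(1,\rho)$-regular model of norm at most $R$ on which the expected number of episodes with $|p_h-x_h|>16G_h\eta$ is at least $\frac12\lfloor(R/34\eta)^2\rfloor$.*

**Proof** Take $\mathcal U=\mathbb N$ and $k=\frac12(xx'+\mathbf 1\{u=u'\})$, and put $m=\lfloor(R/34\eta)^2\rfloor$. Let $f(x,u)=\rho x+17\eta\sigma_u$, where $\sigma_1,\dots,\sigma_m$ are independent random signs and $\sigma_u=0$ otherwise. Then

$$\|f\|^2\le2\rho^2+2m(17\eta)^2\le R^2 .$$

Episode $t\le m$ starts at $x_0=0$ and has the constant input $t$. Thus $x_j=17\eta s_j\sigma_t$, which lies in $B$ by (1.2). The forecast is independent of $\sigma_t$, so its error at horizon $h$ is at least $17G_h\eta$ with probability at least $1/2$. Averaging over the signs completes the proof. ∎

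## 5 Examples

### 5.1 Time Series Prediction

For a smooth system observed through an embedding, such as a delay map, a regular model always exists. Its rate $\rho$ is that of the original system, whatever the embedding dimension.

**Corollary 5.1.** *Let $T$ be a smooth self-map of a compact Riemannian manifold $\mathcal M$ without boundary, and let $\iota$ be a smooth embedding of $\mathcal M$ in the interior of $B$. Let $\Lambda$ be an invariant set on which $\|DT^j\|\le K_0\rho^j$ for all $j$, where $\rho>1$. Use a normalized Matérn kernel of smoothness greater than 2.*

*There are constants $R,K,c,C$, independent of $\eta$ and $H$, such that the following holds whenever $\rho^H\eta\le c$. On any sequence of episodes $x_j=\iota(T^jy)$ with $y\in\Lambda$, the algorithm achieves $\|p_h-x_h\|\le C\rho^h\eta$ for all $h\le H$, except on at most $C\eta^{-2}\log(1/\eta)$ episodes.*

**Proof** Let $\pi$ be the nearest-point projection from a tubular neighborhood onto $\iota(\mathcal M)$. Multiply $\iota\circ T\circ\iota^{-1}\circ\pi$ by a smooth cutoff that is supported in this neighborhood and equals 1 near $\iota(\mathcal M)$. The resulting $f$ is smooth with compact support. It therefore has finite norm for the Matérn kernel, whose function space is a Sobolev space. It reproduces the episodes exactly.

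On $\iota(\mathcal M)$, the derivative $D\pi$ is the orthogonal projection onto the tangent space. The Jacobian products of $f$ thus reduce to $D\iota\,DT^j\,(D\iota)^{-1}D\pi$, and (1.1) holds for some $K$. Finally, $\tau\le\rho/(\rho-1)$ and $s_h\le\rho^h/(\rho-1)$. So (1.2) holds for small $c$, and Theorem 4.1 applies. ∎

### 5.2 Three Standard Strategies

We now compare with three usual approaches: iterating a least-squares fit, regressing directly on the initial data, and fitting under a stability constraint. All three examples have $d=1$, inputs in a Euclidean unit ball, and the kernel

$$k\big((x,u),(x',u')\big)=xx'\langle u,u'\rangle .$$

Its models are $f_w(x,u)=x\langle w,u\rangle$, with $\|f_w\|=\|w\|$. We write $e_i$ for the standard basis vectors.

**Least squares, with or without fed-back predictions.** Take inputs in $\mathbb R^2$ and $0<\eta<1$. Use equally many copies of the following three episodes.

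- **(A)** $x_j=1$ and $u_j=(e_1+e_2)/4$ for all $j$.
- **(B)** $x_0=\eta/4$ and $x_j=0$ for $j\ge1$, with inputs $e_1,e_2,e_1,\dots$
- **(B′)** The same as (B), with $e_1$ and $e_2$ exchanged.

The model $w=(4,0)$ has one-step error at most $\eta$ and is $(4,1)$-regular on all three. For $H\le(128000\,\eta)^{-1/2}$, Theorem 4.1 therefore gives error at most $64h\eta$ on all but $M_0$ episodes.

**Proposition 5.2.** *Fit these data by ridge or minimum-norm least squares. Then, any number of times, add the current model's forecasts on all episodes at chosen horizons as new inputs, label them with the recorded next states, and refit. If $H\ge\log(1/\eta)/\log(3/2)$, iterating the final model gives an error of at least $1/4$ on (A) or on (B), for every sample size.*

**Proof** The training set is invariant under exchanging $e_1$ and $e_2$, and the fit is unique. So the fit has the form $w=(a,a)$. Such a model gives identical forecasts on (B) and (B′), so the enlarged training set is again invariant. By induction, the final model also has the form $(a,a)$.

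If $a<3/2$, the first forecast on (A) is $a/2<3/4$. If $a\ge3/2$, the last forecast on (B) is $a^H\eta/4\ge1/4$. ∎

**Direct regression.** Take inputs in $\mathbb R^{2H}$, with coordinates indexed by pairs $(j,b)$ for $0\le j<H$ and $b=\pm1$. Let $x_0=1$ and $u_j=e_{(j,b_j)}$, where the $b_j$ are independent uniform signs. For $I\subseteq\{0,\dots,H-1\}$, put $w_{(j,b)}=b$ if $j\in I$, and $w_{(j,b)}=1$ otherwise.

This model is $(1,1)$-regular, has norm $\sqrt{2H}$, and gives $x_H=\prod_{j\in I}b_j$. By Corollary 4.2, $O(H^6\log H)$ episodes suffice for error at most $0.01$ with probability $0.99$. The next statement is the standard dimension argument for parities (see [9]).

**Proposition 5.3.** *Fix any kernel on $(x_0,u_0,\dots,u_{H-1})$. Any method that predicts $x_H$ by a kernel expansion on $n$ training episodes has, for some $I$, expected squared error at least $1-n2^{-H}$.*

**Proof** Given the training inputs, the predictor lies in a space of dimension at most $n$ that does not depend on $I$. The $2^H$ parities are orthonormal, so the squared norms of their projections onto this space sum to at most $n$. Average over $I$ and over the inputs. ∎

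**Fitting a regular model.** Structured stabilization problems are known to be NP-hard [3]. In our setting the hardness comes with an exponential gap.

**Proposition 5.4.** *Let $H\ge5$. Given episodes with inputs in $\mathbb R^{2m}$, it is NP-hard to distinguish between the following two cases.*

1. *Some model of norm at most $4\sqrt m$ fits all episodes exactly and is $(16,1)$-regular on them.*
2. *Every exact fit has a Jacobian product of size at least $2^H$ on some episode.*

**Proof** Take a 3-CNF formula in $m$ variables, and index the input coordinates by its literals. For each variable $i$, include the episode $x_j=1$, $u_j=(e_i+e_{\bar i})/4$. It forces $w_i+w_{\bar i}=4$. For each clause, include the episode with $x_j=0$ whose inputs cycle through the clause's three literals.

Given a satisfying assignment, set $w=0$ on true literals and $w=4$ on false ones. The Jacobians on variable episodes equal 1. On a clause episode, any three consecutive Jacobians include a zero, so every product is at most 16. This is the first case.

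Now suppose that the formula is unsatisfiable, and let $w$ be an exact fit. Declare a literal true if its weight is below 2. This is consistent, and extends to a full assignment. Some clause is false under this assignment, so its three weights are all at least 2. The Jacobian product on its episode is at least $2^H$. ∎

Theorem 4.1 is consistent with this hardness, because the learned $W$ need not equal $W_f$ for any model $f$.

## 6 Discussion and Conclusion

We have shown that, for smooth kernels and recorded states in the regime (1.2), an efficient learner can forecast with the error growth of the underlying system. The number of exceptional episodes is of order $(d+R^2)/\eta^2$, up to a logarithm. Proposition 4.3 with $h=1$ shows that one-step prediction already requires order $R^2/\eta^2$.

The result connects three topics that appear separately in [5]: the ALD residual, the stability of iterated prediction, and the proposal of a kernel Kalman filter. The residual is the measurement that allows the filter to stabilize the iteration.

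The guarantee has several limits. The algorithm takes $R,K,\rho,\eta$ as inputs. Noise enters through the one-step error of $f$ and is not averaged away. The lower bound is proved only for $d=K=1$, so we do not know whether the additive $d$ in (4.14) is needed. Nothing is claimed about the statistics of chaotic forecasts beyond the range (1.2), and we have not tested the algorithm numerically.

Two questions seem the most natural. One is whether, for globally incrementally stable systems, an efficient forecaster can dispense with (1.2). The other is whether a similar convex description exists when no short delay vector determines the state.
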